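\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,parskip,times,natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Eg}{Example}
\newtheorem{Con}{Condition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bom}{\bm{\omega}}
\allowdisplaybreaks

\title{Does spatial volatility smooth a moving average?\\ Zero contours for Gaussian, Mat\'ern and gamma kernels}
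\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A volatility modulated moving average has the same correlation function as the Gaussian moving average with the same kernel, yet its simulated contours can look smoother. We ask whether they are really shorter. For the Gaussian kernel and for every Mat\'ern kernel that gives a mean-square differentiable field, in any dimension, we prove that the mean size of the zero contour is at most the value given by Rice's formula. This holds for every stationary squared volatility with finite mean that is independent of the driving noise, and equality forces the volatility to be constant in space. The same is true for gamma kernels on the line, again in the mean-square differentiable case. In contrast, volatility can make the zero contour arbitrarily long when the kernel is $\exp(-|\x|^{q})$ with $q>2$, or has compact support and a square-integrable gradient.
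\end{abstract}

\textbf{\textit{Keywords:}} excursion sets, Mat\'ern fields, moving averages, Rice's formula, stochastic volatility, zero crossings

\section{Introduction}

Two spatial models with the same covariance can produce very different maps. One of the first things that the eye picks out in a map of anomalies is the boundary between the positive and the negative regions. For a stationary Gaussian field, the mean length of this boundary is fixed by the correlation function through the formula of \cite{Rice}; see \cite{Kratz} for a survey. It is natural to ask what becomes of this length when the field is heteroskedastic.

If the volatility multiplies a Gaussian field, as in \cite{Huang}, the zero contour does not move. The situation is different for the volatility modulated moving average (VMMA) of \cite{NV}:
\begin{equation}
Y(\x)=\int_{\R^{d}}g(\x-\bxi)\sigma(\bxi)W(\dd\bxi), \label{eqn:VMMA}
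\end{equation}
where $g$ is a deterministic kernel, $W$ is Gaussian white noise and $\sigma^{2}$ is a stationary field independent of $W$. Constant $\sigma$ gives the Gaussian moving average (GMA), which has the same correlation function. Here the volatility acts before the convolution, so it does change the signs of $Y$. In their Section 4.1, Nguyen and Veraart compare contour plots of the two models for a Gaussian kernel and remark that the VMMA surface appears smoother.

In this paper, we turn that remark into a question. Let $N$ be the mean number of sign changes of $Y$ per unit length, which is proportional to the mean size of the zero contour per unit volume, and let $N_{0}$ be its value for the GMA. \emph{Is $N\leq N_{0}$ for every stationary volatility?}

We show that the answer is yes for both kernels considered by \cite{NV}. These are the Gaussian kernel $\exp(-\lambda|\x|^{2})$ and the Mat\'ern kernel:
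\begin{equation}
g(\x)\propto(\kappa|\x|)^{(\alpha-d)/2}K_{(\alpha-d)/2}(\kappa|\x|), \label{eqn:Mker}
\end{equation}
for which $Y$ solves $(\kappa^{2}-\Delta)^{\alpha/2}Y=\sigma\dot W$ up to a constant factor. The Mat\'ern case is our main result. It covers every dimension and every $\alpha>1+d/2$, which is the whole range in which $N_{0}$ is finite. Apart from stationarity and independence of $W$, we only assume that $\sigma^{2}$ has a finite mean and does not vanish identically. The inequality is strict unless $\sigma$ is constant in space. It also holds on the line for the gamma kernels $x^{r}e^{-\kappa x}$, $r>1/2$, of Brownian semistationary processes \citep{BNS}. It is not a general property of moving averages: for $\exp(-|\x|^{q})$ with $q>2$, and for compactly supported kernels with a square-integrable gradient, $N/N_{0}$ is unbounded.

The closest earlier work concerns particular non-Gaussian models. \cite{BK} computed zero-crossing rates of mixtures and products of Gaussian processes, and found that they can lie far above or far below Rice's value. For shot noise, \cite{BD12,BD16} obtained integral formulas for mean crossings and perimeters, as well as convergence to the Gaussian values at high intensity. \cite{AP} evaluated crossing intensities of Laplace moving averages numerically. We are not aware of an earlier comparison that holds for all stationary volatilities. The main difficulty is that the conditional crossing rate is a ratio of random integrals against $\sigma^{2}$, and it is neither convex nor concave in $\sigma^2$.

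\paragraph{Outline}
Section \ref{sec:rate} defines the crossing rate and expresses it through the volatility. The three comparison theorems are in Section \ref{sec:main}. In Section \ref{sec:limits}, we treat light-tailed kernels and show that the Gaussian comparison does not extend to the number of local extrema. Section \ref{sec:conc} lists some open questions, and the longer proofs are in the Appendix.

\section{The crossing rate and regularity conditions}\label{sec:rate}

\subsection{Volatility measures}

It costs nothing to replace $\sigma^{2}(\bxi)\dd\bxi$ by a random measure.

\begin{Def}[Volatility measure]
A volatility measure is a stationary random measure $M$ on $\R^{d}$ such that $\E[M([0,1]^{d})]<\infty$ and $M\neq0$ almost surely. We call $M$ \emph{constant} if it is a (possibly random) multiple of the Lebesgue measure. The VMMA with kernel $g$ and volatility $M$ is the field $Y$ which, given $M$, is centred Gaussian with covariance $\int g(\x-\bxi)g(\y-\bxi)M(\dd\bxi)$.
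\end{Def}

Model (\ref{eqn:VMMA}) corresponds to $M(\dd\bxi)=\sigma^{2}(\bxi)\dd\bxi$. A subordinator basis with finite mean gives a symmetric Type G moving average as in \cite{Bolin}.

We write $f*M(\x)=\int f(\x-\bxi)M(\dd\bxi)$. This is a stationary field, and $f\mapsto f*M(\0)$ is continuous from $L^{1}(\R^{d})$ to $L^{1}(\Omega)$. We omit the location when it does not matter. The conditional variance of $Y$ is $V=g^{2}*M$.

\begin{Con}\label{con}
The kernel $g$ and its weak gradient are square-integrable, and $V$ is almost surely bounded away from zero on compact sets.
\end{Con}

The second part holds for every volatility measure if $g$ is a Gaussian, Mat\'ern or gamma kernel. It holds for every $g\neq0$ if $M$ has a positive continuous density.

\begin{Lem}\label{lem:stat}
Let $F$ be a real stationary field and $\bh\in\R^{d}$.
\begin{enumerate}
\item[(i)] If $F(\bh)-F(\0)$ is bounded on one side by an integrable variable, it has mean zero. The same holds for the directional derivative $\partial_{\bh}F$, if $t\mapsto F(t\bh)$ is locally absolutely continuous.
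\item[(ii)] If $t\mapsto F(t\bh)$ is almost surely affine, it is almost surely constant.
\item[(iii)] If the Fourier transform of $g^{2}$ has no zeros and $V(\x)=V(\0)$ almost surely for each $\x$, then $M$ is constant.
\end{enumerate}
\end{Lem}
\begin{proof}
For (i), truncate $F$ at $\pm n$. The increment of the truncated field has mean zero, and its positive and negative parts increase to those of $F(\bh)-F(\0)$. For the derivative, use $F(\bh)-F(\0)=\int_{0}^{1}\partial_{\bh}F(t\bh)\dd t$. Part (ii) holds because the variables $F(n\bh)-F(\0)$ are tight. For (iii), the identity $f*M(\0)=V(\0)\int f/\int g^{2}$ holds when $f$ is a translate of $g^{2}$. By Wiener's Tauberian theorem these translates span a dense subspace of $L^{1}(\R^{d})$, so it holds for every integrable $f$.
\end{proof}

\subsection{The crossing rate}

Below, $\dd\bu$ is the uniform probability measure on the unit sphere.

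\begin{Def}[Crossing rate]
The crossing rate of the VMMA is:
\begin{equation*}
N=N(g,M)=\int\lim_{t\downarrow0}\frac{P\left(Y(\0)Y(t\bu)<0\right)}{t}\,\dd\bu.
\end{equation*}
We write $N_{0}$ for its value when $M$ is the Lebesgue measure.
\end{Def}

By \cite{Galerne}, the mean perimeter of $\{Y>0\}$ per unit volume is $N$ times $d\omega_{d}/(2\omega_{d-1})$, where $\omega_{d}$ is the volume of the unit ball. Thus, $N$ is the mean number of sign changes per unit length when $d=1$, and $\pi N/2$ is the mean length of the zero contour per unit area when $d=2$. Define:
\begin{equation*}
\theta=\nabla\log V=\frac{2(g\nabla g)*M}{V},\qquad \Lambda=\frac{(\nabla g\nabla g^{T})*M}{V}-\frac{\theta\theta^{T}}{4},\qquad \rho=\sqrt{\tr\Lambda}.
\end{equation*}
The next lemma is the conditional form of Rice's formula. Its proof, which is in the Appendix, follows the geometric argument of \cite{EK}.

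\begin{Lem}\label{lem:rice}
Under Condition \ref{con}, the limit in the definition of $N$ exists in $[0,\infty]$, the matrix $\Lambda$ is positive semi-definite, and:
\begin{equation*}
N=\frac{1}{\pi}\int\E\left[\sqrt{\bu^{T}\Lambda\bu}\right]\dd\bu.
\end{equation*}
\end{Lem}

For constant $M$, we have $\Lambda=\int\nabla g\nabla g^{T}/\int g^{2}$ and hence $N=N_{0}$. If $g$ is radial, this matrix is $(\epsilon/d)I$ with $\epsilon=\int|\nabla g|^{2}/\int g^{2}$. Jensen's inequality in $\bu$ then gives, for any $M$:
\begin{equation}
N_{0}=\frac{1}{\pi}\sqrt{\frac{\epsilon}{d}}\qquad\text{and}\qquad\frac{N}{N_{0}}\leq\frac{\E[\rho]}{\sqrt{\epsilon}}. \label{eqn:trace}
\end{equation}

\section{Kernels for which volatility shortens the zero contour}\label{sec:main}

\subsection{Gaussian kernels}

For the Gaussian kernel, the comparison comes from a conservation law: volatility moves $\Lambda$ around in space without changing its mean.

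\begin{thm}\label{thm:gauss}
Let $g(\x)\propto\exp(-\lambda|\x|^{2})$ on $\R^{d}$ with $\lambda>0$, so that $N_{0}=\sqrt{\lambda}/\pi$. For every volatility measure $M$, we have $\E[\Lambda]=\lambda I$ and:
\begin{equation}
\frac{N}{N_{0}}=1-\frac{1}{2}\int\E\left[\left(\sqrt{\bu^{T}\Lambda\bu/\lambda}-1\right)^{2}\right]\dd\bu. \label{eqn:defect}
\end{equation}
In particular, $N\leq N_{0}$ with equality if and only if $M$ is constant. Moreover, for every lag $\bh$, the probability $P(Y(\0)Y(\bh)<0)$ is at most its value $\pi^{-1}\arccos(e^{-\lambda|\bh|^{2}/2})$ for the GMA.
\end{thm}
\begin{proof}
The field $V$ is smooth and positive. Completing the square shows that the conditional covariance has the locally stationary form of \cite{Silverman}:
\begin{equation}
C(\x,\y)=e^{-\lambda|\x-\y|^{2}/2}\,V\left((\x+\y)/2\right). \label{eqn:silverman}
\end{equation}
The matrix $\Lambda$ equals $\nabla_{\x}\nabla_{\y}^{T}\log C$ on the diagonal, so:
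\begin{equation}
\Lambda=\lambda I+\tfrac14\nabla^{2}\log V. \label{eqn:hess}
\end{equation}
Since $\Lambda\geq0$, the derivative of $\partial_{\bu}\log V$ in the direction $\bu$ is bounded below. Lemma \ref{lem:stat}(i) gives $\E[\bu^{T}\Lambda\bu]=\lambda$, and (\ref{eqn:defect}) follows by expanding the square. If $N=N_{0}$, then $\nabla^{2}\log V=0$, and $M$ is constant by Lemma \ref{lem:stat}(ii) and (iii).

Now let $r\in(0,1]$ be the conditional correlation of $Y(\0)$ and $Y(\bh)$. With $F(\x)=\log V(\x)-\log V(\x+\bh/2)$, equation (\ref{eqn:silverman}) gives:
\begin{equation*}
\log r=-\lambda|\bh|^{2}/2+\left(F(\bh/2)-F(\0)\right)/2.
\end{equation*}
As $\log r\leq0$, Lemma \ref{lem:stat}(i) shows that $\E[\log r]=-\lambda|\bh|^{2}/2$. The conditional probability of opposite signs is $\pi^{-1}\arccos r$. This is a concave function of $\log r$, because $\arcsin$ has non-negative Taylor coefficients. Jensen's inequality completes the proof.
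\end{proof}

\begin{Eg}[Two-tiered model]
The main example of \cite{NV} has $d=2$, a Gaussian kernel $g$ and $\sigma^{2}=h*L$. Here $h(\x)\propto\exp(-\eta|\x|^{2})$ and $L$ is a non-zero subordinator basis with finite mean. Then $V(\x)\propto\int e^{-c|\x-\bv|^{2}}L(\dd\bv)$ with $c=2\lambda\eta/(2\lambda+\eta)$. The function $e^{c|\x|^{2}}V(\x)$ is a Laplace transform and hence log-convex, so (\ref{eqn:hess}) gives $\Lambda\geq(\lambda-c/2)I$. Whatever the law of $L$, we obtain:
\begin{equation*}
\sqrt{\frac{2\lambda}{2\lambda+\eta}}\leq\frac{N}{N_{0}}\leq1.
\end{equation*}
Their contour plots use $\lambda=\eta=4$ and an inverse Gaussian basis. For this model, the zero contour is strictly shorter on average than that of the GMA, by at most $18.4\%$.
\end{Eg}

\subsection{Mat\'ern kernels}

The Fourier transform of (\ref{eqn:Mker}) is proportional to $(\kappa^{2}+|\bom|^{2})^{-\alpha/2}$. Thus, Condition \ref{con} holds exactly when $\alpha>1+d/2$.

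\begin{thm}\label{thm:matern}
Let $g$ be the Mat\'ern kernel (\ref{eqn:Mker}) on $\R^{d}$ with $d\geq1$, $\kappa>0$ and $\alpha>1+d/2$. Then $N_{0}=\kappa/(\pi\sqrt{2\alpha-d-2})$ and, for every volatility measure $M$:
\begin{equation*}
\frac{N}{N_{0}}\leq1-\frac{c}{\kappa^{2}}\,\E\left[|\nabla\log V|^{2}\right],\qquad\text{where } c=\frac{1}{640}\min\left(1,\frac{2\alpha-d-2}{d}\right).
\end{equation*}
In particular, $N\leq N_{0}$ with equality if and only if $M$ is constant.
\end{thm}

By rescaling, we may assume that $\kappa=1$ and $\int g^{2}=1$. Set:
\begin{equation*}
\nu=\frac{\alpha}{2},\qquad\mu=\frac{\alpha-d}{2},\qquad s=\nu+\mu>1,\qquad z=\frac{|\bk|^{2}}{4},
\end{equation*}
where $\bk$ is the Fourier variable. Let $\langle\cdot\rangle$ denote the average over an auxiliary variable $B\sim\mathrm{Beta}(\nu,1/2)$, and let $S=1-B$. Let $p_{B}$ be the probability density on $\R^{d}$ whose Fourier transform is $(1+Bz)^{-s}$. The following representation takes the place of (\ref{eqn:hess}).

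\begin{Lem}\label{lem:rep}
We have $\epsilon=d/(2s-2)$, and in the sense of distributions:
\begin{equation*}
g^{2}=\langle p_{B}\rangle,\qquad|\nabla g|^{2}=\epsilon g^{2}+\frac{1-\epsilon}{4}\Delta\langle Bp_{B}\rangle.
\end{equation*}
\end{Lem}

Note that $1-\epsilon=(2\mu-1)/(s-1)$, so $\epsilon\leq1$ exactly when $\mu\geq1/2$.

We call $M$ \emph{regular} if it has a smooth positive density $\sigma^{2}$ such that each derivative of $\sigma^{2}$ is bounded in modulus by a multiple of $\sigma^{2}$, and $\sigma^{2}(\x+\y)\leq C(1+|\y|^{2})^{d}\sigma^{2}(\x)$, all with deterministic constants. For regular $M$, the fields $\theta$ and $(f*M)/V$, where $|f|$ is at most a multiple of $g^{2}$, are bounded together with all their derivatives. By Lemma \ref{lem:stat}(i), we can therefore integrate by parts under the expectation. With $G=\langle Bp_{B}\rangle*M$, Lemma \ref{lem:rep} gives:
\begin{equation}
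\rho^{2}=\epsilon+\frac{1-\epsilon}{4}\,\frac{\Delta G}{V}-\frac{|\theta|^{2}}{4}. \label{eqn:rho}
\end{equation}
We need two different arguments to control the middle term.

\begin{Lem}\label{lem:low}
If $M$ is regular and $\mu\leq3/2$, then $\E[\rho^{2}]\leq\epsilon-\frac14\min(1,\epsilon)\,\E[|\theta|^{2}]$.
\end{Lem}

\begin{Lem}\label{lem:high}
If $M$ is regular and $\mu>3/2$, then $\E[\rho]\leq\sqrt{\epsilon}\left(1-\E[|\theta|^{2}]/640\right)$.
\end{Lem}

For Lemma \ref{lem:low}, Gauss's continued fraction shows that $G$ is a positive mixture of resolvents applied to $V$. For $\mu>3/2$, that continued fraction has negative coefficients. We then use the square root in Rice's formula to dispose of the high frequencies of $G/V$, and a discrete maximum principle to bound the low ones. Lemmas \ref{lem:rep} to \ref{lem:high} are proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:matern}]
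The value of $N_{0}$ follows from (\ref{eqn:trace}) and Lemma \ref{lem:rep}. Since $c=\min(1,1/\epsilon)/640$ and $\sqrt{1-x}\leq1-x/2$, Lemmas \ref{lem:low} and \ref{lem:high} show that for regular $M$:
\begin{equation}
\E[\rho]/\sqrt{\epsilon}+c\,\E[|\theta|^{2}]\leq1. \label{eqn:goal}
\end{equation}
For general $M$, let $\phi_{\delta}$ be the probability density proportional to $(1+|\x/\delta|^{2})^{-d}$. The volatility measure $M_{\delta}$ with density $\phi_{\delta}*M$ is regular. For every integrable $f$, we have $f*M_{\delta}=(f*\phi_{\delta})*M\to f*M$ in $L^{1}(\Omega)$ as $\delta\downarrow0$. Hence the variables $\rho$ and $\theta$ of $M_{\delta}$ converge in probability to those of $M$, and (\ref{eqn:goal}) holds for $M$ by Fatou's lemma. The inequality in the theorem now follows from (\ref{eqn:trace}).

If $N=N_{0}$, then $\theta=0$ almost surely. The Fourier transform of $g^{2}$ is positive, so $M$ is constant by Lemma \ref{lem:stat}(iii).
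\end{proof}

\subsection{Gamma kernels}

\begin{thm}\label{thm:gamma}
Let $d=1$ and $g(x)=x^{r}e^{-\kappa x}\mathbf{1}_{\{x>0\}}$ with $r>1/2$ and $\kappa>0$. For every volatility measure $M$, we have $N\leq N_{0}=\kappa/(\pi\sqrt{2r-1})$, with equality if and only if $M$ is constant.
\end{thm}
\begin{proof}
For $j=0,1,2$, let $A_{j}$ be the convolution of $M$ with the integrable function $x^{2r-j}e^{-2\kappa x}\mathbf{1}_{\{x>0\}}$. Then $A_{0}=V$ and $A_{1}$ are positive and locally absolutely continuous. With $X_{1}=A_{1}/A_{0}$ and $X_{2}=A_{2}/A_{1}$:
\begin{equation*}
(\log A_{0})'=2rX_{1}-2\kappa,\qquad(\log A_{1})'=(2r-1)X_{2}-2\kappa,\qquad\rho^{2}=r^{2}X_{1}(X_{2}-X_{1}),
\end{equation*}
where the last identity uses $g'/g=r/x-\kappa$. Lemma \ref{lem:stat}(i) gives $\E[X_{1}]=\kappa/r$ and $\E[X_{2}]=2\kappa/(2r-1)$. By the Cauchy--Schwarz inequality:
\begin{equation*}
\pi N=\E[\rho]\leq r\sqrt{\E[X_{1}]\,\E[X_{2}-X_{1}]}=\frac{\kappa}{\sqrt{2r-1}}.
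\end{equation*}
For constant $M$, both $X_{1}$ and $X_{2}$ are deterministic and equality holds. Conversely, equality forces $(2r-1)X_{2}=2rX_{1}$, that is, $(\log X_{1})'=0$. Then $\log V$ is affine, and $M$ is constant by Lemma \ref{lem:stat}(ii) and (iii).
\end{proof}

\begin{Rem}
In Theorems \ref{thm:gauss} to \ref{thm:gamma}, the value $N_{0}$ is determined by the correlation function. Each theorem is therefore a restriction on the model that involves no parameter of the volatility: the sign changes cannot be more frequent on average than the variogram suggests. The gap $N_{0}-N$ vanishes only in the absence of spatial heteroskedasticity.
\end{Rem}

\section{Limits of the smoothing effect}\label{sec:limits}

\subsection{Light-tailed kernels}

Theorem \ref{thm:gauss} is a borderline case in terms of tails. Let $N^{*}(g)$ be the supremum of $N(g,M)$ over the two-tiered volatilities $\sigma^{2}=h*L$, where $h(\x)=e^{-r|\x|}$ with $r>0$ and $L$ is a homogeneous Poisson process of any positive intensity.

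\begin{thm}\label{thm:light}
Let $g\neq0$ and $\lambda>0$. Suppose that $\int g^{2}(\y)e^{2\lambda|\y|^{2}}\dd\y<\infty$ and that $\int|\nabla g(\y)|^{2}e^{r|\y|}\dd\y<\infty$ for all $r>0$. Then $N^{*}(g)\geq\sqrt{\lambda}/\pi$. In particular, $N^{*}(g)=\infty$ if $g(\x)=\exp(-|\x|^{q})$ with $q>2$, or if $g$ has compact support and a square-integrable gradient.
\end{thm}
\begin{proof}
Let $\bm\zeta_{1},\bm\zeta_{2},\dots$ be the points of a unit-rate Poisson process, ordered by their distance from $\0$. Fix $r>0$ and take $\sigma_{n}^{2}(\bxi)=\sum_{i}e^{-r|\bxi-n\bm\zeta_{i}|}$. As $n\to\infty$, almost surely:
\begin{equation*}
e^{rn|\bm\zeta_{1}|}\sigma_{n}^{2}(-\y)\to e^{\bv\cdot\y},\qquad\text{where }\bv=-r\bm\zeta_{1}/|\bm\zeta_{1}|.
\end{equation*}
The left-hand side is at most $e^{r|\y|}\sum_{i}e^{-r(|\bm\zeta_{i}|-|\bm\zeta_{1}|)}$ for $n\geq1$, and $\Lambda$ is unchanged when $M$ is multiplied by a constant. Put $f_{\bv}(\y)=g(\y)e^{\bv\cdot\y/2}$ and use $\int f_{\bv}\partial_{\bu}f_{\bv}=0$. Dominated convergence gives:
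\begin{equation*}
\bu^{T}\Lambda(\0)\bu\to\min_{c\in\R}\frac{\int(\partial_{\bu}g-cg)^{2}e^{\bv\cdot\y}\dd\y}{\int g^{2}e^{\bv\cdot\y}\dd\y}=\frac{\int(\partial_{\bu}f_{\bv})^{2}}{\int f_{\bv}^{2}}.
\end{equation*}
Let $\psi(\bv)=\log\int f_{\bv}^{2}$. Then $\partial_{\bu}^{2}\psi(\bv)$ is the variance of $\bu\cdot\y$ under the density proportional to $f_{\bv}^{2}$. By Heisenberg's inequality, the limit above is at least $1/(4\partial_{\bu}^{2}\psi(\bv))$.

The vector $\bv$ is uniform on the sphere of radius $r$. By Lemma \ref{lem:rice} and Fatou's lemma, $\pi N^{*}$ is at least the average of $(4\partial_{\bu}^{2}\psi(\bv))^{-1/2}$ over $\bu$ and over this sphere. Since $r$ is arbitrary, we may average over the ball $|\bv|\leq T$ instead. Let $\bar\psi(T)$ be the mean of $\psi$ on the sphere of radius $T$. The mean of $\Delta\psi/d$ over the ball is $\bar\psi'(T)/T$, so Jensen's inequality gives:
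\begin{equation*}
\pi N^{*}\geq\left(4\bar\psi'(T)/T\right)^{-1/2}.
\end{equation*}
If $N^{*}<\infty$, it follows that $\bar\psi(T)\geq\psi(\0)+T^{2}/(8(\pi N^{*})^{2})$ for all $T$. On the other hand, $\bv\cdot\y\leq2\lambda|\y|^{2}+|\bv|^{2}/(8\lambda)$ implies $\bar\psi(T)\leq C+T^{2}/(8\lambda)$. Letting $T\to\infty$, we get $(\pi N^{*})^{2}\geq\lambda$.
\end{proof}

\begin{Rem}
The constant is sharp. The kernel $\exp(-\lambda_{0}|\x|^{2})$ satisfies the assumptions for every $\lambda<\lambda_{0}$, and it has $N^{*}\leq\sqrt{\lambda_{0}}/\pi$ by Theorem \ref{thm:gauss}.
\end{Rem}

\subsection{Local extrema}

Even for the Gaussian kernel, volatility does not reduce every measure of roughness.

\begin{Eg}
Let $d=1$ and $g(x)=e^{-x^{2}}$. The local extrema of $Y$ are the sign changes of $Y'$, which is the VMMA with kernel $g'$. Take $\sigma^{2}(x)=1+e\,\delta\cos(\sqrt{8}x+U)$, where $U$ is uniform on $[0,2\pi]$ and $\delta$ is small. Up to a constant factor, $V=1+\delta X$ with $X=\cos(\sqrt{8}x+U)$.

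By (\ref{eqn:silverman}), the conditional covariance of $Y'$ is $e^{-t^{2}/2}(V_{1}-t^{2}V)$, evaluated at the midpoint. Here $t$ is the lag and $V_{1}=V+V''/4=1-\delta X$. Hence the variable $\rho$ of $Y'$ satisfies:
\begin{equation*}
\rho^{2}=1+2V/V_{1}+\tfrac14(\log V_{1})''=3+6\delta X+O(\delta^{2}),\qquad\E[\rho^{2}]=3+2\delta^{2}+O(\delta^{3}).
\end{equation*}
Expanding the square root gives $\E[\rho]/\sqrt{3}=1+\delta^{2}/3-\delta^{2}/4+O(\delta^{3})$. For small $\delta\neq0$, this VMMA has strictly fewer zeros than the GMA and strictly more local extrema.
\end{Eg}

\section{Conclusion and further work}\label{sec:conc}

We have shown that the smoother appearance of VMMA contours reflects an exact inequality at level zero. For Gaussian kernels, and for Mat\'ern and gamma kernels in the mean-square differentiable range, constant volatilities are the only maximisers of the crossing rate among all volatility measures. Theorem \ref{thm:light} shows that this depends on the kernel and not only on the presence of volatility.

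We do not have a characterisation of the kernels for which $N\leq N_{0}$ always holds. A natural next case is that of general scale mixtures of Gaussian kernels. It would also be interesting to compare the number of connected components of $\{Y>0\}$, and to develop a test for spatial heteroskedasticity from the gap $N_{0}-N$.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:rice}]
Fix $\bu$. Changing $g$ on a Lebesgue null set does not change the law of $(Y(\0),Y(t\bu))$, so we may assume that $g$ is absolutely continuous on lines parallel to $\bu$. Consider $f_{t}=g(t\bu-\cdot)$ and $\dot f_{t}=\partial_{\bu}g(t\bu-\cdot)$ as elements of $L^{2}(M)$.

The intensity of $M$ is a multiple of the Lebesgue measure, so $\E[\|\dot f_{t}\|^{2}]$ is finite and, almost surely, $f_{t}=f_{0}+\int_{0}^{t}\dot f_{r}\dd r$. Thus the curve $t\mapsto f_{t}$ is locally absolutely continuous and differentiable almost everywhere. By stationarity, it is almost surely differentiable at $0$. It avoids the origin by Condition \ref{con}, and the squared speed of $f_{t}/\|f_{t}\|$ is:
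\begin{equation*}
\frac{\|\dot f_{t}\|^{2}}{\|f_{t}\|^{2}}-\frac{(f_{t},\dot f_{t})^{2}}{\|f_{t}\|^{4}}=\bu^{T}\Lambda(t\bu)\bu\geq0.
\end{equation*}
Given $M$, the probability that $Y(\0)Y(t\bu)<0$ is $1/\pi$ times the angle between $f_{0}$ and $f_{t}$. This angle is at most the length of the normalised curve, whose mean is $t\,\E[\sqrt{\bu^{T}\Lambda\bu}]$. The angle divided by $t$ tends to $\sqrt{\bu^{T}\Lambda(\0)\bu}$ almost surely, so Fatou's lemma gives the matching lower bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Up to a common constant, the Fourier transforms of $g^{2}$ and $|\nabla g|^{2}$ at $\bk$ are the integrals of $1$ and of $|\bom|^{2}-z$ against the weight:
\begin{equation*}
\left(1+|\tfrac{\bk}{2}+\bom|^{2}\right)^{-\nu}\left(1+|\tfrac{\bk}{2}-\bom|^{2}\right)^{-\nu}=C_{\nu}\int_{-1}^{1}\frac{(1-t^{2})^{\nu-1}\,\dd t}{\left(1+(1-t^{2})z+|\bom+t\bk/2|^{2}\right)^{2\nu}}.
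\end{equation*}
This identity is the usual beta integral (Feynman parametrisation). Put $B=1-t^{2}$, whose density is then proportional to $B^{\nu-1}S^{-1/2}$.

For fixed $t$, the integral of the reciprocal of the denominator over $\bom$ is a constant times $(1+Bz)^{-s}$. The corresponding probability law is symmetric about $-t\bk/2$. Under it, $|\bom+t\bk/2|^{2}/(1+Bz)$ has a beta prime distribution with parameters $d/2$ and $s$, whose mean is $\epsilon':=d/(2s-2)$. The mean of $|\bom|^{2}-z$ is therefore:
\begin{equation*}
\epsilon'(1+Bz)+Sz-z=\epsilon'-(1-\epsilon')Bz.
\end{equation*}
Since $\int g^{2}=1$, the two transforms are $\langle(1+Bz)^{-s}\rangle$ and $\langle(\epsilon'-(1-\epsilon')Bz)(1+Bz)^{-s}\rangle$. Setting $\bk=\0$ gives $\epsilon'=\epsilon$. Multiplication by $-z$ corresponds to $\Delta/4$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
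We use two classical facts from \cite{Wall}, which were combined in this way by \cite{Kustner}. The first is Gauss's continued fraction:
\begin{equation*}
\frac{{}_{2}F_{1}(a,b+1;c+1;-z)}{{}_{2}F_{1}(a,b;c;-z)}=\cfrac{1}{1+\cfrac{(1-q_{0})q_{1}z}{1+\cfrac{(1-q_{1})q_{2}z}{1+\cdots}}},\qquad q_{2n}=\frac{b+n}{c+2n},\quad q_{2n+1}=\frac{a+n}{c+2n+1}.
\end{equation*}
The second is that, if all $q_{n}\in[0,1]$, such a fraction equals the integral of $(1+tz)^{-1}$ against a probability measure on $t\in[0,1]$, for $z>-1$.

Take $(a,b,c)=(s,\nu,\nu+1/2)$. All $q_{n}$ lie in $[0,1]$ because $s\leq\nu+3/2$. By Euler's integral for ${}_{2}F_{1}$, there is a finite measure $\Pi$ on $[0,1]$ with:
\begin{equation*}
\frac{\langle B(1+Bz)^{-s}\rangle}{\langle(1+Bz)^{-s}\rangle}=\int\frac{\Pi(\dd t)}{1+tz},\qquad z>-1.
\end{equation*}
The left-hand side is at most $1$. Letting $z\downarrow-1$, we get $\int(1-t)^{-1}\Pi(\dd t)\leq1$; in particular, $\Pi(\{1\})=0$.

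Let $R_{t}$ be the probability measure on $\R^{d}$ with Fourier transform $(1+tz)^{-1}$. Then $G=\int R_{t}*V\,\Pi(\dd t)$. By regularity, $(R_{t}*\Delta V)/V$ is bounded uniformly in $t\in[0,1]$, so:
\begin{equation*}
\E\left[\frac{\Delta G}{V}\right]=\int I_{t}\,\Pi(\dd t),\qquad\text{where } I_{t}=\E\left[\frac{R_{t}*\Delta V}{V}\right].
\end{equation*}
We have $I_{0}=\E[\nabla\cdot\theta+|\theta|^{2}]=\E[|\theta|^{2}]$. For $t>0$, the resolvent identity $R_{t}*\Delta V=(4/t)(R_{t}*V-V)$ and the symmetry of $R_{t}$ give:
\begin{equation*}
I_{t}=\frac{4}{t}\int\left(\E\left[\exp\left(\int_{0}^{1}\y\cdot\theta(r\y)\dd r\right)\right]-1\right)R_{t}(\dd\y).
\end{equation*}
Since $\E[\theta]=\0$, Jensen's inequality shows that $I_{t}\geq0$. (This is the positivity behind the rate function of \cite{DV}.) If $\mu<1/2$, then $\epsilon>1$, and (\ref{eqn:rho}) yields $\E[\rho^{2}]\leq\epsilon-\E[|\theta|^{2}]/4$.

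Now let $\mu\geq1/2$. We have $(r^{\mu}K_{\mu}(r))'=-r^{\mu}K_{\mu-1}(r)$ and $K_{\mu-1}\leq K_{\mu}$, so $|\nabla g|\leq g$ and $|\theta|\leq2$. Apply Jensen's inequality to the integral over $r$, and use stationarity. For $0<t<1$:
\begin{equation*}
I_{t}\leq\frac{4}{t}\,\E\left[\int e^{\y\cdot\theta}R_{t}(\dd\y)-1\right]=\E\left[\frac{|\theta|^{2}}{1-t|\theta|^{2}/4}\right]\leq\frac{\E[|\theta|^{2}]}{1-t}.
\end{equation*}
Hence $\E[\Delta G/V]\leq\E[|\theta|^{2}]$. As $\epsilon\leq1$, equation (\ref{eqn:rho}) yields $\E[\rho^{2}]\leq\epsilon-\epsilon\,\E[|\theta|^{2}]/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:high}]
Here $0<\epsilon<1$. We write $\|\cdot\|$ for the norm of $L^{2}(\Omega)$ and $\tilde F=F-\E[F]$, and we set:
\begin{equation*}
\beta=\frac{2\mu}{2\mu+1}\in\left(\frac34,1\right),\qquad\tau=\frac{\epsilon}{1-\epsilon}=\frac{d}{4\mu-2},\qquad z_{0}=\frac{\tau}{\beta}.
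\end{equation*}

\emph{Step 1: Pointwise bounds.} We have $p_{B}(\y)=B^{-d/2}p_{1}(\y/\sqrt{B})$, where $p_{1}(\y)\propto|\y|^{2\mu}K_{2\mu}(2|\y|)$. As in the previous proof, $p_{1}$ is radially decreasing and $|\nabla p_{1}|\leq2p_{1}$. Thus:
\begin{equation}
|\nabla p_{B}|\leq2B^{-1/2}p_{B}. \label{eqn:grad}
\end{equation}
Let $\langle\cdot\rangle_{*}$ denote the average over $B\sim\mathrm{Beta}(\mu,1/2)$, so that $\langle B\rangle_{*}=\beta$. For fixed $\y$, the weight $B^{\nu-1}S^{-1/2}p_{B}(\y)$ is proportional to the $\mathrm{Beta}(\mu,1/2)$ density times an increasing function of $B$. By Chebyshev's association inequality, every non-increasing $\varphi\geq0$ satisfies $\langle\varphi(B)p_{B}\rangle\leq\langle\varphi(B)\rangle_{*}\,g^{2}$, and hence:
\begin{equation}
\langle\varphi(B)p_{B}\rangle*M\leq\langle\varphi(B)\rangle_{*}\,V. \label{eqn:dom}
\end{equation}
Taking $\varphi(B)=1-B$ shows that the field $b=G/V$ has values in $[\beta,1]$.

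\emph{Step 2: Reduction to low frequencies.} We have $\nabla G/V=\nabla b+b\theta$ and $V\nabla(b/V)=\nabla b-b\theta$. Integrating by parts gives $\E[b\,\Delta G/V]=\E[b^{2}|\theta|^{2}]-\|\nabla b\|^{2}$. Multiply (\ref{eqn:rho}) by $b$, and use $b(1-(1-\epsilon)b)\geq\beta\epsilon$. With $\bar b=\E[b]$:
\begin{equation*}
\E[b\rho^{2}]\leq\epsilon\bar b-\frac{1-\epsilon}{4}\|\nabla b\|^{2}-\frac{\beta\epsilon}{4}\|\theta\|^{2}.
\end{equation*}
Next, we note that $2\sqrt{\epsilon}\,\rho\leq(b/\bar b)\rho^{2}+\epsilon\bar b/b$, and that:
\begin{equation*}
\E\left[\frac{\bar b}{b}\right]=1+\E\left[\frac{(b-\bar b)^{2}}{b\bar b}\right]\leq1+\frac{\Var(b)}{\beta\bar b}.
\end{equation*}
Combining these bounds:
\begin{equation}
2\sqrt{\epsilon}\,\E[\rho]\leq2\epsilon+\frac{\epsilon}{\beta\bar b}\left(\Var(b)-\frac{\|\nabla b\|^{2}}{4z_{0}}-\frac{\beta^{2}}{4}\|\theta\|^{2}\right). \label{eqn:reduce}
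\end{equation}
The spatial shifts of $M$ act as a strongly continuous unitary group on the square-integrable functions of $M$. Let $D=-\Delta/4$ be the non-negative self-adjoint operator formed from its generators. It agrees with the pathwise operator on all the fields below. With $\chi(z)=\sqrt{\max(1-z/z_{0},0)}$:
\begin{equation}
\Var(b)-\frac{\|\nabla b\|^{2}}{4z_{0}}=\E\left[\tilde b\,(1-D/z_{0})\tilde b\right]\leq\|\chi(D)\tilde b\|^{2}. \label{eqn:lowpass}
\end{equation}
It remains to bound the right-hand side by a sufficiently small multiple of $\|\theta\|^{2}$.

\emph{Step 3: A recurrence.} For $j\geq0$, write $J=j+1/2$ and define:
\begin{equation*}
V_{j}=\langle S^{j}p_{B}\rangle*M,\qquad Q_{j}=\left\langle S^{j}B\left(JB+(\mu-1)S\right)p_{B}\right\rangle*M,\qquad m_{j}=\frac{V_{j}}{V},\qquad w_{j}=\frac{Q_{j}}{V}.
\end{equation*}
Then $m_{0}=1$, $m_{1}=1-b$ and $w_{j}\geq0$. Expanding in powers of $S$ gives:
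\begin{equation*}
w_{j}=Jm_{j}+(\mu-1-2J)m_{j+1}+(J+1-\mu)m_{j+2}.
\end{equation*}
The function $S^{J}B^{\nu}(1+Bz)^{1-s}$ vanishes at $S=0$ and at $S=1$. Integrating its derivative in $S$, we find:
\begin{equation*}
\left\langle S^{j}(\nu S-JB)(1+Bz)^{-s}\right\rangle=z\left\langle S^{j}B\left(JB+(\mu-1)S\right)(1+Bz)^{-s}\right\rangle.
\end{equation*}
In other words, $(J+\nu)V_{j+1}-JV_{j}=-\Delta Q_{j}/4$. Divide by $V$ and use the identity $\Delta Q_{j}/V=\Delta w_{j}+\nabla\cdot(w_{j}\theta)+\theta\cdot\nabla Q_{j}/V$. After rearranging:
\begin{equation}
\nu m_{j+1}+J(1+D)(m_{j+1}-m_{j})+(J+1-\mu)D(m_{j+1}-m_{j+2})=e_{j}, \label{eqn:rec}
\end{equation}
where:
\begin{equation*}
e_{j}=-\frac14\left(\nabla\cdot(w_{j}\theta)+\theta\cdot\frac{\nabla Q_{j}}{V}\right).
\end{equation*}
Centring is an orthogonal projection that commutes with $D$. So (\ref{eqn:rec}) also holds for $\tilde m_{j}$ and $\tilde e_{j}$, and now $\tilde m_{0}=0$.

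\emph{Step 4: A maximum principle.} By (\ref{eqn:dom}), $\sum_{j}m_{j}\leq\langle1/B\rangle_{*}<\infty$, so $\sum_{j}\|\tilde m_{j}\|^{2}<\infty$. By the spectral theorem, we may identify our Hilbert space with an $L^{2}$ space on which $D$ is multiplication by a function $z\geq0$. At almost every point of that space, the numerical sequence $(\tilde m_{j})$ tends to zero and satisfies (\ref{eqn:rec}) with $z$ in place of $D$.

Fix such a point with $z\leq z_{0}$, and choose $j\geq0$ for which $|\tilde m_{j+1}|$ is maximal. After multiplying by a constant of modulus one, we may assume that $\tilde m_{j+1}\geq0$. The real parts of both differences in (\ref{eqn:rec}) then lie in $[0,2\tilde m_{j+1}]$. Since $J+1-\mu\geq3/2-\mu$, we obtain $|\tilde e_{j}|\geq\gamma\,\tilde m_{j+1}$, where:
\begin{equation*}
\gamma=\nu-(2\mu-3)z_{0}=\mu+\tau\left(1+\frac{3}{2\mu}\right)\geq\mu+\frac{3\tau}{\mu}.
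\end{equation*}
Here we have used $\nu=\mu+(2\mu-1)\tau$. Thus $\gamma^{2}|\tilde m_{1}|^{2}\leq\sum_{j}|\tilde e_{j}|^{2}$ wherever $z\leq z_{0}$. Multiplying by $\chi^{2}(z)$ and integrating gives:
\begin{equation}
\gamma\,\|\chi(D)\tilde b\|\leq\Big(\sum_{j}\|\chi(D)e_{j}\|^{2}\Big)^{1/2}. \label{eqn:maxp}
\end{equation}

\emph{Step 5: The error terms.} Summing the geometric series, we have:
\begin{equation*}
\sum_{j\geq0}S^{j}B\left(JB+(\mu-1)S\right)=\mu-(\mu-\tfrac12)B.
\end{equation*}
This function is positive and decreasing in $B$, and so is its product with $B^{-1/2}$. By (\ref{eqn:grad}) and (\ref{eqn:dom}):
\begin{align*}
\sum_{j}w_{j}&\leq\mu-(\mu-\tfrac12)\beta=\beta,\\
\sum_{j}\frac{|\nabla Q_{j}|}{V}&\leq2\left\langle\mu B^{-1/2}-(\mu-\tfrac12)B^{1/2}\right\rangle_{*}=2\,\frac{\mu-1/4}{\mu-1/2}\,\langle B^{1/2}\rangle_{*}\leq\frac52\sqrt{\beta}.
\end{align*}
The last line uses $(\mu-1/2)\langle B^{-1/2}\rangle_{*}=\mu\langle B^{1/2}\rangle_{*}$, Jensen's inequality and $\mu>3/2$.

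For any scalar field $f$, we have $\|\nabla\chi(D)f\|\leq\sup_{z}2\sqrt{z}\chi(z)\,\|f\|=\sqrt{z_{0}}\,\|f\|$. By duality, $\|\chi(D)\nabla\cdot F\|\leq\sqrt{z_{0}}\,\|F\|$ for the vector fields $F=w_{j}\theta$. Also, $\chi\leq1$. Minkowski's inequality and the pointwise bound of the $\ell^{2}$ norm by the $\ell^{1}$ norm now give:
\begin{equation}
\Big(\sum_{j}\|\chi(D)e_{j}\|^{2}\Big)^{1/2}\leq\frac14\left(\beta\sqrt{z_{0}}+\frac52\sqrt{\beta}\right)\|\theta\|=\frac{\sqrt{\beta}}{4}\left(\sqrt{\tau}+\frac52\right)\|\theta\|. \label{eqn:err}
\end{equation}

\emph{Step 6: Conclusion.} Write $\sqrt{\tau}=\mu t$. Since $5/2\leq5\mu/3$ and $t\leq5t^{2}+1/20$:
\begin{equation*}
\frac{\sqrt{\tau}+5/2}{\gamma}\leq\frac{t+5/3}{1+3t^{2}}\leq\frac{103}{60},\qquad\text{and}\qquad\left(\frac{103}{60}\right)^{2}<3-\frac{1}{20}.
\end{equation*}
So (\ref{eqn:maxp}) and (\ref{eqn:err}) give $\|\chi(D)\tilde b\|^{2}\leq(\beta/16)(3-1/20)\|\theta\|^{2}$. As $\beta^{2}/4\geq3\beta/16$, it follows from (\ref{eqn:lowpass}) that the bracket in (\ref{eqn:reduce}) is at most $-\beta\|\theta\|^{2}/320$. Finally, $\bar b\leq1$, so $2\sqrt{\epsilon}\,\E[\rho]\leq2\epsilon-\epsilon\|\theta\|^{2}/320$, as required.
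\end{proof}

\end{document}
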